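# On the Optimal Conditioning of Smoothings of the Square-Root Exact Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square-root exact penalty function is usually smoothed by replacing the square root with a smooth function of one variable. If such a smoothing has error δ in the optimal value, then its derivatives of order $s\ge 2$ are, in the worst case, at least of order $\delta^{1-2s}$. We consider problems on which the penalty is exact and whose data are of class $C^{s+1}$ with bounded Hessians. For them we construct a smoothing with error δ whose derivatives of order $s$ are $O(\delta^{1-s})$ on bounded sets. It is computed in polynomial time from the values and gradients of the data at one point. No method using this information has a better worst-case order. Unless P = NP, no polynomial-time method with constants polynomial in the problem size has a better exponent, even for explicitly given quadratic data. A variant, which loses a logarithmic factor for $s\ge3$ and needs constraint functions bounded below, has the same stationary points as an ordinary smoothed penalty. Corresponding bounds are proved for all penalty exponents $0<p\le1$.

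**Keywords:** constrained optimization, exact penalty function, smoothing method, error estimate, ill-conditioning, computational complexity

## 1. Introduction

We study the problem

$$
(\mathrm P):\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I=\{1,\dots,m\},
$$

where $f,g_i:R^n\to R$. We suppose that (P) has an optimal solution. Write $X_0$ for its feasible set and $f^*$ for its optimal value, and put $g_i^+=\max\{g_i,0\}$ and $e(x)=\sum_{i\in I}g_i^+(x)$. For $0<p\le1$ let

$$
F_p(x,\rho)=f(x)+\rho\sum_{i\in I}g_i^+(x)^p. \tag{1}
$$

The case $p=1$ is Zangwill's penalty function [1], and $p=1/2$ is the square-root penalty function. We call $F_p(\cdot,\rho)$ *exact* if $F_p(x,\rho)\ge f^*$ for all $x$, or equivalently, if it has a feasible global minimizer.

Pinar and Zenios [2] smoothed (1) for $p=1$, and Wu et al. [3] did so for $p<1$. For $p=1/2$, Meng, Dang and Yang [4] gave a $C^1$ and a $C^2$ smoothing with a parameter ε. They proved that, if the penalty is exact and a minimizer of the smoothed function is ε-feasible, then the objective value at this minimizer is within $O(m\rho\epsilon^{1/2})$ of $f^*$ [4, Theorems 2.3 and 3.3]. They also proved that the limit points of the associated algorithms are Fritz John points, assuming that $f$ is coercive and the penalty values are bounded. Further smoothings of (1) appear in [5–8].

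An error estimate can always be improved by decreasing ε, so it has to be weighed against the size of the derivatives. The $C^2$ substitute for the square root in [4] has second derivative $\frac14\epsilon^{-3/2}$ at the point ε. An error δ therefore costs a Hessian of order $\delta^{-3}$. The functions in [2–8] all have the form $f+\sum_i\varphi(g_i)$, and Example 4.1 shows that no choice of φ avoids this cost.

In this paper we let the smoothed function depend on the gradients of the data as well. Suppose that $F_p(\cdot,\rho)$ is exact and that the data are $C^{s+1}$ with bounded Hessians. Our main result, Theorem 3.1, gives a function $H$ with

$$
0\le f^*-\inf H\le 3m\rho\epsilon^{p},\qquad \|D^sH(x)\|\le Cm^{s/2}\rho\,\epsilon^{p-s/2}\quad(s\ge2).
$$

The constant $C$ depends only on $s$, the Hessian bound and the norms of the derivatives of the data at $x$. Approximate feasibility, after one explicit correction step, is a conclusion rather than a hypothesis. No constraint qualification is used. For $p=1/2$ the worst-case orders compare as follows.

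| | best possible for $f+\sum_i\varphi(g_i)$ | $H$ |
|---|---|---|
| Hessian at error δ | $\delta^{-3}$ | $\delta^{-1}$ |
| derivative of order $s$ at error δ | $\delta^{1-2s}$ | $\delta^{1-s}$ |
| error at Hessian bound $K$ | $K^{-1/3}$ | $K^{-1}$ |

Theorems 4.1 and 4.2 show that the last column is optimal in the two senses stated in the abstract. What we give up is uniform closeness to $F_{1/2}$, which by itself forces the first column.

Several ingredients come from earlier work. Adding the squared gradient of the Lagrangian to a penalty is the idea behind the functions of Fletcher [9] and of Di Pillo and Grippo [10], whose exactness rests on regularity of the constraints. Estrin et al. [11] regularize the multiplier estimate in Fletcher's function. Our Lemma 2.1(a) and Theorem 2.1 are modelled on properties of the forward–backward envelope [12]. Barrier smoothing of $F_1$ is used in [13], the local norm in our derivative estimate comes from self-concordance [14], and extrapolation in a barrier parameter goes back to [15].

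General regularization methods are also related. The Moreau envelope of $F_1(\cdot,\sigma)$ has an $O(\sigma)$-Lipschitz gradient [16], so with σ of order $1/\delta$ it reaches the order $\delta^{-1}$ for that constant. Like the Lasry–Lions regularization [17], it need not be twice differentiable, and each of its values requires an optimization over the original nonlinear data. Mollifying it supplies higher derivatives, at the price of an $n$-dimensional integral and dimension-dependent constants. Kornowski and Shamir [18] proved a trade-off between smoothness and oracle cost for general Lipschitz functions. Their obstruction concerns the dimension, while ours concerns the power of δ.

Section 2 introduces a first smoothing, estimates its derivatives and its error, and analyses an algorithm based on it. Section 3 removes a logarithmic factor and proves the main theorem. Section 4 contains the lower bounds and some closing remarks.

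## 2. A smoothing method that preserves stationary points

Vectors carry the Euclidean norm and derivatives the induced multilinear norm. In Sections 2 and 3 we make the following assumption.

**(A)** The functions $f$ and $g_i$ are $C^2$, and their Hessians have norm at most $L$ on $R^n$, where $L\ge1$.

*Remark.* If $f$ is coercive, as in the convergence theorems of [4], global bounds can always be arranged. Take $c>f^*$ and a smooth, compactly supported $\chi:R^n\to[0,1]$ that equals 1 on $\{f\le c\}$. Replace $f$ by $\chi f+(1-\chi)(c+\sqrt{1+\|x\|^2})$ and $g_i$ by $\chi g_i$. The new objective is at least $c$ wherever the data have changed, so optimal solutions and exactness are unaffected. The new constraints are bounded. If the data are $C^k$, the new data have bounded derivatives of orders $1,\dots,k$.

Let $\sigma\ge1$, $0<\mu\le1$ and $r=\sqrt{\mu/m}$. For $y\in[0,1]^m$ put

$$
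\ell(x,y)=\frac1m\Big(\frac{f(x)}\sigma+\sum_{i\in I}y_ig_i(x)\Big),\qquad u=\nabla_x\ell,\qquad w(y)=8L\Big(2-\frac{\|y\|^2}m\Big).
$$

Then $\|\nabla^2_{xx}\ell\|\le2L$ and $8L\le w\le16L$. For $y\in(0,1)^m$ put

$$
B(y)=-\sum_{i\in I}\ln\big(4y_i(1-y_i)\big)\ge0,\qquad \Theta_0=\ell-\frac{\|u\|^2}{w},\qquad \Theta=\Theta_0-r^2B.
$$

Our first smoothed penalty function is

$$
W(x)=W(x,\sigma,\mu)=m\sigma\max_{y\in(0,1)^m}\Theta(x,y). \tag{2}
$$

Without the term $\|u\|^2/w$, formula (2) would give a smoothing of the ordinary kind:

$$
U(x)=f(x)+\sigma\sum_{i\in I}\varphi_\mu(g_i(x)),\qquad \varphi_\mu(t)=\max_{0<y<1}\{ty+\mu\ln(4y(1-y))\}.
$$

For $v\in R^m$ write $|v|=\|v\|/\sqrt m$ and $Jv=\frac1m\sum_iv_i\nabla g_i(x)$. Differentiating twice, we find that $M=-\nabla^2_{yy}\Theta$ satisfies

$$
v^TMv=\frac2w\Big\|Jv-\frac{Dw[v]}w\,u\Big\|^2+\frac{16L}{w^2}\|u\|^2|v|^2+r^2\sum_{i\in I}\Big(\frac{v_i^2}{y_i^2}+\frac{v_i^2}{(1-y_i)^2}\Big). \tag{3}
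$$

The middle term is the reason for letting $w$ depend on $y$.

By (3), $\Theta(x,\cdot)$ is strictly concave. It tends to $-\infty$ at the boundary, so it has a unique maximizer $y(x)$. If the data are $C^{s+1}$, then Θ and $\nabla_y\Theta$ are $C^s$. By the implicit function theorem, so are $y(\cdot)$ and $W$. We associate with $x$ the corrected point

$$
x^+=x+d(x),\qquad d(x)=-\frac{2u(x,y(x))}{w(y(x))}.
$$

**Lemma 2.1.** *For every $x\in R^n$:*

*(a) $U(x^+)\le W(x)\le U(x)$;*

*(b) $F_1(x^+,\sigma)-m\sigma\mu\le m\sigma\,\Theta_0(x,y(x))\le F_1(x,\sigma)$.*

**Proof:** Both upper bounds follow from $\Theta_0\le\ell$. Let $\bar y=y(x)$ and $d=d(x)$, and consider the concave function

$$
\Xi(y)=\ell(x,y)+u(x,y)^Td+\tfrac14w(y)\|d\|^2 .
$$

The difference $\Xi-\Theta_0(x,\cdot)=\|u+\frac12wd\|^2/w$ vanishes at $\bar y$ together with its gradient. Hence

$$
\Xi(\bar y)=\Theta_0(x,\bar y),\qquad \nabla\Xi(\bar y)=r^2\nabla B(\bar y). \tag{4}
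$$

Since $\|\nabla_{xx}^2\ell\|\le2L$ and $w\ge8L$, Taylor's formula gives $\ell(x^+,y)\le\Xi(y)$. By concavity and (4),

$$
\ell(x^+,y)\le\Theta_0(x,\bar y)+r^2\nabla B(\bar y)^T(y-\bar y),\qquad y\in[0,1]^m.
$$

By convexity of $B$, the scalar product on the right is at most $B(y)-B(\bar y)$. Moving $r^2B(y)$ to the left and maximizing over $y$ proves (a).

The same scalar product is at most $m$, because each term $(y_i-\bar y_i)\big(\frac1{1-\bar y_i}-\frac1{\bar y_i}\big)$ is affine in $y_i$ and is at most 1 at $y_i=0$ and at $y_i=1$. Maximizing over $y$ now proves (b). □

Differentiating (2) gives $\nabla W=m\sigma\big(\mathrm{Id}-\frac2w\nabla^2_{xx}\ell\big)u$, evaluated at $y=y(x)$. Since $\|\frac2w\nabla^2_{xx}\ell\|\le\frac12$, the multipliers $\lambda=\sigma y(x)$ satisfy

$$
\tfrac23\|\nabla W(x)\|\le\Big\|\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)\Big\|=m\sigma\|u\|\le2\|\nabla W(x)\|. \tag{5}
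$$

**Theorem 2.1.** *The functions $W$ and $U$ have the same infimum, stationary points, local minimizers and global minimizers, and they agree at stationary points. If the data are $C^3$, their Hessians have the same inertia at every stationary point.*

**Proof:** The infima agree by Lemma 2.1(a). If $\nabla W(x)=0$, then $u(x,y(x))=0$ by (5), so $\|u\|^2/w$ and its gradient vanish at $(x,y(x))$. Thus $y(x)$ also maximizes $\ell-r^2B$, which gives $U(x)=W(x)$ and $\nabla U(x)=m\sigma u=0$. Conversely, if $\nabla U(x)=0$, then $u$ vanishes at the maximizer of $\ell-r^2B$. This point therefore maximizes Θ, and $\nabla W(x)=0$. The claim on global minimizers follows.

At a stationary point $x$ we have $z^+\to x$ as $z\to x$. The inequalities $U(z^+)\le W(z)\le U(z)$ then prove the claim on local minimizers.

Finally, let $x$ be stationary, let $Z$ be the Hessian of $\ell-r^2B$ at $(x,y(x))$, and let $E$ be the matrix of the map $h\mapsto(h,0)$. Put

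$$
Z_t=Z-\tfrac{2t}wZEE^TZ=Z\big(\mathrm{Id}-\tfrac{2t}wEE^TZ\big),\qquad 0\le t\le1 .
$$

Since $u=0$ and $Du=E^TZ$, we have $Z_1=\nabla^2\Theta$. The last factor has determinant $\det(\mathrm{Id}-\frac{2t}w\nabla_{xx}^2\ell)\ne0$. The symmetric matrices $Z_t$ thus have constant rank, and hence constant inertia. The $yy$-blocks of $Z_0$ and $Z_1$ are negative definite, and their Schur complements are $\nabla^2U/(m\sigma)$ and $\nabla^2W/(m\sigma)$. So these two matrices have the same inertia. □

The Hessian of $U$ can be of order $\sigma/\mu$. The next theorem shows that $W$ is much smoother.

**Theorem 2.2.** *Let $s\ge2$ and let the data be $C^{s+1}$. Let $\Lambda\ge L$ bound the norms of the derivatives of $f$ and of each $g_i$ of orders $1,\dots,s+1$ at the point $x$. Then*

$$
\|D^sW(x)\|\le Cm^{s/2}\sigma\mu^{1-s/2}, \tag{6}
$$

*where $C=c\Lambda^c$ and $c$ depends only on $s$.*

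**Proof:** Throughout, $C$ denotes constants of the stated form, and all functions are evaluated at $(x,y(x))$. Define a norm on $R^n\times R^m$ by

$$
N(h,v)=r^{-1}\max\{\|h\|,(v^TMv)^{1/2}\}.
$$

We first show that

$$
|D^k\Theta[\xi_1,\dots,\xi_k]|\le Cr^2\qquad\text{if } 2\le k\le s\text{ and all } N(\xi_j)\le1. \tag{7}
$$

Write $\xi_j=(h^j,v^j)$, so that $\|h^j\|\le r\le1$. Note that $|Dw[v]|\le16L|v|$. By (3), each $v=v^j$ satisfies

$$
\|u\|\,|v|\le Cr,\qquad \|Jv\|\le Cr,\qquad \sum_i\Big(\frac{v_i^2}{y_i^2}+\frac{v_i^2}{(1-y_i)^2}\Big)\le1,\qquad |v|\le1. \tag{8}
$$

We treat the three terms of Θ in turn. All derivatives are taken along the $\xi_j$.

For the barrier,

$$
D^kB=(k-1)!\sum_i\big((-y_i)^{-k}+(1-y_i)^{-k}\big)v_i^1\cdots v_i^k.
$$

By (8) and the Cauchy–Schwarz inequality, its absolute value is at most $(k-1)!$.

The function ℓ is affine in $y$. Thus $D^k\ell$ is the sum of a pure $x$-derivative, bounded by $2\Lambda r^k$, and $k$ mixed terms. For $k=2$ the mixed terms have the form $h^TJv$ and are at most $Cr^2$ in absolute value. For $k\ge3$ they are at most $\Lambda|v|r^{k-1}\le\Lambda r^2$.

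The vector $u$ is also affine in $y$. We have $\|Du\|\le2\Lambda r+\|Jv\|$, and for $2\le l\le s$ we have $\|D^lu\|\le2\Lambda r^l+\Lambda r^{l-1}\sum_j|v^j|$. Together with (8) and $\|u\|\le2\Lambda$, this gives

$$
\|D^lu\|\le Cr\quad(l\ge1),\qquad \|u\|\,\|D^lu\|\le Cr^2\quad(l\ge2). \tag{9}
$$

By the chain rule, $|D^a(1/w)|$ is at most $C$ times the product of the $a$ numbers $|v^j|$ involved. By Leibniz' rule, $D^k(\|u\|^2/w)$ is a sum of terms

$$
D^a(1/w)\,(D^bu)^TD^lu,\qquad a+b+l=k,\quad b\le l.
$$

If $b\ge1$ or $l\ge2$, such a term is at most $Cr^2$ in absolute value by (9). If $b=0$ and $l=1$, then $a\ge1$, and we use $\|u\||v|\le Cr$ once. If $b=l=0$, then $a\ge2$, and we use it twice. This proves (7).

Now let $\zeta(x)=(x,y(x))$, and take $h_0,\dots,h_{s-1}\in R^n$ of norm at most $r$. For a fixed vector ξ and $1\le j\le s-1$, the chain rule gives

$$
D^j\big(D\Theta(\zeta(\cdot))[\xi]\big)[h_1,\dots,h_j]=\sum_\pi D^{|\pi|+1}\Theta\big[\xi,\,(D^{|\beta|}\zeta[h_\beta])_{\beta\in\pi}\big]. \tag{10}
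$$

Here π runs over the partitions of $\{1,\dots,j\}$ and $h_\beta=(h_i)_{i\in\beta}$.

We prove by induction on $j$ that $N(D^j\zeta[h_1,\dots,h_j])\le C$. Put $v=D^jy(x)[h_1,\dots,h_j]$ and take $\xi=(0,v)$. The left side of (10) vanishes, because $\nabla_y\Theta\circ\zeta\equiv0$. The partition with one block contributes $-v^TMv=-r^2N(\xi)^2$, plus $D^2\Theta[\xi,(h_1,0)]$ if $j=1$. By (7) and the induction hypothesis, this extra term and all other terms are at most $Cr^2N(\xi)$ in absolute value. Hence $N(\xi)\le C$, which completes the induction.

Finally, $DW[h_0]=m\sigma\,D\Theta(\zeta)[(h_0,0)]$. Applying (10) with $\xi=(h_0,0)$ and $j=s-1$, we obtain $|D^sW[h_0,\dots,h_{s-1}]|\le Cm\sigma r^2$. So $\|D^sW\|\le Cm\sigma r^{2-s}$, which is (6). □

We now relate $W$ to the penalty function (1). Given $\rho\ge1$ and $0<\epsilon\le1$, we choose

$$
\sigma=2\rho\epsilon^{p-1}. \tag{11}
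$$

Since $t^p\le\epsilon^p+\epsilon^{p-1}t$ for $t\ge0$, and $t^p$ is concave, exactness of $F_p(\cdot,\rho)$ implies that, for all $z$,

$$
f^*\le f(z)+\tfrac12\sigma e(z)+m\rho\epsilon^p,\qquad f^*\le f(z)+m\rho\,(e(z)/m)^p. \tag{12}
$$

For the rest of this section we also suppose that, for some $\Gamma\ge0$,

$$
g_i\ge-\Gamma\ \text{ on }R^n\ \ (i\in I),\qquad \mu\big(1+\ln(1+\Gamma/\mu)\big)\le\epsilon. \tag{13}
$$

Then $\frac34\max\{t,0\}-\epsilon\le\varphi_\mu(t)\le\max\{t,0\}$ for $t\ge-\Gamma$. The upper bound is clear. For the lower bound, take $y=3/4$ if $t\ge0$. If $t<0$, take $y=1/(2-t/\mu)$, for which $ty\ge-\mu$ and $4y(1-y)\ge1/(1-t/\mu)$. Lemma 2.1(a) now yields

$$
f(x^+)+\tfrac34\sigma e(x^+)-2m\rho\epsilon^p\le W(x)\le f(x)+\sigma e(x). \tag{14}
$$

**Theorem 2.3.** *Let $F_p(\cdot,\rho)$ be exact, and let (11) and (13) hold. Then $0\le f^*-\inf W\le3m\rho\epsilon^p$. If $W(x)\le f^*$, then*

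$$
e(x^+)\le6m\epsilon,\qquad |f(x^+)-f^*|\le6m\rho\epsilon^p.
$$

*These bounds hold with $x^+=x$ at every global minimizer of $W$. If $f$ and the $g_i$ are convex, they hold with $x^+=x$ at every stationary point of $W$.*

**Proof:** By (14), $W\le f$ on $X_0$, so $\inf W\le f^*$. By (12) and (14),

$$
W(x)\ge f^*+\tfrac14\sigma e(x^+)-3m\rho\epsilon^p.
$$

This gives the estimates for $\inf W$ and $e(x^+)$. The upper bound for $f(x^+)$ follows from (14), and the lower bound from the second inequality in (12). At stationary points $x^+=x$ by (5). For convex data $U$ is convex, so by Theorem 2.1 every stationary point of $W$ is a global minimizer. □

For $p<1$ the number σ in (11) tends to infinity as $\epsilon\to0$, so ρ can be held fixed in the following algorithm.

**Algorithm I.**

*Step 1:* Choose $\rho\ge1$, $\epsilon_1\in(0,1]$, $\kappa\in(0,1)$ and positive tolerances $\tau_j\to0$. Set $j=1$.

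*Step 2:* Determine $\sigma_j$ and $\mu_j$ from $\epsilon_j$ by (11) and (13). Find $x^j$ with $\|\nabla W(x^j,\sigma_j,\mu_j)\|\le\tau_j$, and set $\lambda^j=\sigma_jy(x^j)$.

*Step 3:* Set $\epsilon_{j+1}=\kappa\epsilon_j$, increase $j$ by one and return to Step 2.

**Theorem 2.4.** *Let $p<1$, let $f$ be coercive and let the $g_i$ be bounded below. Suppose that the values $W_j=W(x^j,\sigma_j,\mu_j)$ are bounded above. Then $\{x^j\}$ is bounded and each limit point $\bar x$ is feasible. Along any subsequence converging to $\bar x$,*

$$
\nabla f(x^j)+\sum_{i\in I}\lambda_i^j\nabla g_i(x^j)\to0,\qquad \lambda_i^j\to0\ \text{ whenever } g_i(\bar x)<0. \tag{15}
$$

*If $\limsup W_j\le f^*$, then $\bar x$ is optimal for (P).*

**Proof:** By (5), the first limit in (15) holds and $d^j=d(x^j)\to0$. By (14), the numbers $f(x^j+d^j)$ are bounded above, so $\{x^j\}$ is bounded. Since $\sigma_j\to\infty$, (14) also gives $e(\bar x)=0$ and $f(\bar x)\le\limsup W_j$.

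The $i$th component of the second equation in (4) reads

$$
g_i(x)+\nabla g_i(x)^Td=4L\bar y_i\|d\|^2+\frac\mu{1-\bar y_i}-\frac\mu{\bar y_i}.
$$

Hence $\lambda_i^j\big(g_i(x^j)+\nabla g_i(x^j)^Td^j\big)\ge-\sigma_j\mu_j\ge-2\rho\epsilon_j^p$. Since $\lambda_i^j>0$, this proves the second limit in (15). □

Condition (15) is the usual approximate KKT condition. It implies the Fritz John condition, and it implies the KKT condition under the cone-continuity property of [19]. If a feasible point is known, the $W_j$ can be kept bounded above by starting a descent method in Step 2 from the better of that point and $x^{j-1}$. When the derivatives of the data of orders 1 to 3 are bounded and $p=1/2$, Theorem 2.2 permits gradient steps with step size of order $\epsilon_j^{1/2}$. The Hessian bound for the $C^2$ smoothing in [4] permits the order $\epsilon_j^{3/2}$.

## 3. A smoothing method of optimal order

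Condition (13) allows μ of order $\epsilon/\ln(1/\epsilon)$. This costs nothing in (6) for $s=2$, but it costs a factor $(\ln(1/\epsilon))^{s/2-1}$ for $s\ge3$. One extrapolation step removes this factor, and also the lower bound on the $g_i$. With σ as in (11), define

$$
H(x)=H(x,\rho,\epsilon)=2W(x,\sigma,\epsilon/2)-W(x,\sigma,\epsilon). \tag{16}
$$

In this section $x^+$ denotes the corrected point for $\mu=\epsilon$.

**Lemma 3.1.** *For every $x\in R^n$,*

$$
F_1(x^+,\sigma)-2m\rho\epsilon^p\le H(x)\le F_1(x,\sigma).
$$

**Proof:** Let $y'$ and $y''$ be the maximizers in (2) for $\mu=\epsilon/2$ and $\mu=\epsilon$. If the same $y$ is inserted in both terms of (16), the barrier terms cancel and $m\sigma\Theta_0(x,y)$ remains. Inserting $y''$ can only decrease (16), and inserting $y'$ can only increase it. Thus

$$
m\sigma\,\Theta_0(x,y'')\le H(x)\le m\sigma\,\Theta_0(x,y').
$$

Now apply Lemma 2.1(b) and use $m\sigma\epsilon=2m\rho\epsilon^p$. □

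**Theorem 3.1.** *Assume (A). Let $0<p\le1$, $\rho\ge1$ and $0<\epsilon\le1$, and suppose that $F_p(\cdot,\rho)$ is exact.*

*(a) $H\le f$ on $X_0$, and $0\le f^*-\inf H\le3m\rho\epsilon^p$.*

*(b) If $H(x)\le f^*$, and in particular if $x$ minimizes $H$, then*

$$
e(x^+)\le3m\epsilon,\qquad |f(x^+)-f^*|\le3m\rho\epsilon^p.
$$

*(c) If $s\ge2$ and the data are $C^{s+1}$, then $H$ is $C^s$. With Λ and a constant $C$ as in Theorem 2.2,*

$$
\|D^sH(x)\|\le Cm^{s/2}\rho\,\epsilon^{p-s/2}.
$$

*(d) Let $L$, σ, ε and the values and gradients of the data at $x$ be given as rational numbers. Then $H(x)$ can be computed to within τ in time polynomial in their encoding length and in $\log(1/\tau)$.*

**Proof:** The upper bound in Lemma 3.1 gives $H\le f$ on $X_0$. The lower bound and (12) give

$$
H(x)\ge f^*+\tfrac12\sigma e(x^+)-3m\rho\epsilon^p.
$$

This proves (a) and the estimate for $e(x^+)$ in (b). If $H(x)\le f^*$, then Lemma 3.1 gives $f(x^+)\le f^*+2m\rho\epsilon^p$, and (12) gives $f(x^+)\ge f^*-m\rho(3\epsilon)^p$. This completes (b).

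Part (c) follows by applying Theorem 2.2 to the two terms of (16).

For (d), it suffices to compute $W$. The function $\Theta_0(x,\cdot)$ is an explicit rational function whose denominator $w$ is at least 8. So we can compute a bound $R$, of polynomial encoding length, for its partial derivatives on $[0,1]^m$. At the maximizer we have $r^2|\partial_iB|\le R$, and hence $y(x)\in[\theta,1-\theta]^m$ with $\theta=1/(3+R/r^2)$.

On this box $\Theta(x,\cdot)$ is concave, has a Lipschitz constant of polynomial encoding length, and can be evaluated to any precision in polynomial time. The ellipsoid method computes the maximum of such a function to within τ in the stated time [20, Section 4.3]. □

In terms of the error $\delta=3m\rho\epsilon^p$, part (c) has order $\delta^{1-s/(2p)}$. For the square-root penalty this is $\delta^{1-s}$.

## 4. Lower bounds

To make the lower bounds widely applicable, we ask very little of a smoothed penalty function.

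**Definition 4.1.** A function $S:R^n\to R$ is *δ-accurate* for (P) if $S\ge f^*-\delta$ on $R^n$ and $S(x^*)\le f^*+\delta$ at every optimal solution $x^*$.

When the penalty is exact, every function within δ of $F_p(\cdot,\rho)$ is δ-accurate. This covers both smoothings in [4], with δ of order $m\rho\epsilon^{1/2}$. By Theorem 3.1(a), $H$ is $3m\rho\epsilon^p$-accurate.

Fix $s\ge2$. Let $K_s(S)$ be the Lipschitz constant of $D^{s-1}S$ on the closed unit ball, with $K_s(S)=\infty$ if there is none. If $x$ and $x+sz$ lie in that ball, then

$$
\Big|\sum_{j=0}^s(-1)^j\binom sjS(x+jz)\Big|\le K_s(S)\|z\|^s.
$$

If, in addition, $S$ is δ-accurate and $x+z,\dots,x+sz$ are optimal solutions, it follows that

$$
S(x)\le f^*+(2^s-1)\delta+K_s(S)\|z\|^s. \tag{17}
$$

**Example 4.1.** Consider the convex problem

$$
\min\ -x_1\quad\text{s.t.}\quad x_1^2\le0,\quad x_2\le0.
$$

Here $f^*=0$ and $F_{1/2}(\cdot,1)$ is exact. Let φ be any function for which $S(x)=-x_1+\varphi(x_1^2)+\varphi(x_2)$ is δ-accurate, and put $t=2^{s+1}\delta$. Then $S(0,t^2)=S(t,0)+t\ge t-\delta$. For small δ, inequality (17) with $x=(0,t^2)$ and $z=(0,-t^2)$ gives

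$$
K_s(S)\ge\tfrac12(2^{s+1}\delta)^{1-2s}.
$$

On the same problem, Theorem 3.1 gives a δ-accurate $H$ with $K_s(H)=O(\delta^{1-s})$. The computation also shows that every function of one variable within δ of $\sqrt{\max\{\cdot,0\}}$ obeys the same lower bound.

We now turn to smoothings of arbitrary form. Let $\mathcal Q$ be the class of solvable problems (P) for which $F_p(\cdot,1)$ is exact and the data are polynomials of degree at most two with coefficients in $[-1,1]$. On $\mathcal Q$ we may take $L=n+1$ and, on the unit ball, $\Lambda=3n$. For $0<\delta<1$, Theorem 3.1 then provides a δ-accurate function with

$$
K_s(H)\le(m+n)^c\,\delta^{1-s/(2p)}, \tag{18}
$$

where $c$ depends only on $s$ and $p$. If $p=p_1/p_2$ is rational, we take ε to be a power of $2^{-p_2}$, so that σ is rational and Theorem 3.1(d) applies.

Both lower bounds use the test problem

$$
(\mathrm T):\qquad\min\ \tfrac12\eta^px_n^2\quad\text{s.t.}\quad Q_i(x)+\eta(1-x_n)\le0,\quad i\in I.
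$$

Here $0<\eta\le1$, and the functions $Q_i$ vanish at 0 and do not depend on $x_n$.

**Lemma 4.1.** *Let $\delta=2^{-s-3}\eta^p$. In each of the following cases, (T) is solvable, $F_p(\cdot,1)$ is exact, and every δ-accurate $S$ satisfies the stated bound.*

*(a) If $\max_iQ_i(x)\ge0$ for all $x$, then $S(0)\ge(2^{s+2}-1)\delta$.*

*(b) If $z_n=0$, $s\|z\|\le1$ and $Q_i(jz)\le-\eta$ for all $i\in I$ and $j=1,\dots,s$, then $S(0)\le(2^s-1)\delta+K_s(S)\|z\|^s$.*

**Proof:** In case (a),

$$
F_p(x,1)\ge\eta^p\big(\tfrac12x_n^2+\max\{1-x_n,0\}^p\big)\ge\tfrac12\eta^p.
$$

The last inequality is clear for $x_n\notin[0,1]$. For $x_n\in[0,1]$ it follows from $(1-x_n)^p\ge1-x_n\ge\frac12(1-x_n^2)$. The feasible point $(0,\dots,0,1)$ attains this value, so $f^*=\frac12\eta^p=2^{s+2}\delta$.

In case (b), $F_p(\cdot,1)\ge0$, and the points $z,\dots,sz$ are feasible with objective value 0. So $f^*=0$, and (17) applies with $x=0$. □

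The first bound is unconditional. Its proof is a resisting-oracle argument in the manner of [21].

**Theorem 4.1.** *Let $k\in\{0,1\}$ and $n\ge2$. Consider a deterministic procedure that assigns a δ-accurate function $S$ to each problem in $\mathcal Q$ with $n$ variables and one constraint. To determine $S(x)$ it may use $f$ freely. It may examine the constraint only through its derivatives of orders $0,\dots,k$ at $x$ and at no more than $n-2$ further, adaptively chosen points. If $0<\delta\le\delta_0$, then on some such problem*

$$
K_s(S)\ge c_0\,\delta^{1-\frac{s}{(k+1)p}}.
$$

*The constants $c_0,\delta_0>0$ depend only on $s$ and $p$.*

**Proof:** Put $\eta=(2^{s+3}\delta)^{1/p}$, and choose $\delta_0$ so that $s\sqrt\eta\le1$. Run the procedure at $x=0$ on (T) with $Q_1=0$. By Lemma 4.1(a), it returns a value of at least $(2^{s+2}-1)\delta$.

There is a unit vector $a$ with $a_n=0$ that is orthogonal to all the points examined. Replace $Q_1$ by $-(a^Tx)^{k+1}$. None of the information received changes, so the procedure returns the same value. The new problem belongs to $\mathcal Q$, and Lemma 4.1(b) applies with $z=\eta^{1/(k+1)}a$. Hence $K_s(S)\,\eta^{s/(k+1)}\ge3\cdot2^s\delta$. □

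For $k=1$ this matches the order of (18) in δ. For $k=0$ it shows that the constraint values at $x$ alone cannot give a better order than $\delta^{1-s/p}$. The second bound places no restriction on the information used.

**Theorem 4.2.** *Fix a rational $p\in(0,1]$, an integer $s\ge2$, and numbers $c>0$ and $\gamma<\frac s{2p}-1$. Suppose that to each problem in $\mathcal Q$ with rational coefficients, and each rational $\delta\in(0,1)$, there corresponds a δ-accurate function $S$ with*

$$
K_s(S)\le(m+n)^c\delta^{-\gamma}.
$$

*Suppose also that $S(0)$ can be computed to within δ, from the coefficients and δ, in time polynomial in their encoding length and in $1/\delta$. Then P = NP.*

**Proof:** We use the set splitting problem, which is NP-complete [22, problem SP4]. Given subsets $T_1,\dots,T_m$ of $\{1,\dots,n-1\}$, each with two or three elements, it asks for a sign vector $\omega\in\{-1,1\}^{n-1}$ that is constant on no $T_i$. Form (T) with

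$$
Q_i(x)=\sum_{a,b\in T_i,\ a<b}x_ax_b,\qquad \delta=2^{-s-3}\eta^p .
$$

Write $p=p_1/p_2$, and let η be the largest power of $4^{-p_2}$ such that

$$
s\sqrt{n\eta}\le1,\qquad (m+n)^c\delta^{-\gamma}(n\eta)^{s/2}\le\delta. \tag{19}
$$

The ratio of the two sides of the second inequality contains η to the power $s/2-p(\gamma+1)$, which is positive. So η exists, and $1/\eta$ and $1/\delta$ are bounded by a polynomial in $m+n$. All coefficients of (T) are rational and lie in $[-1,1]$.

Suppose that no splitting exists. Then for every $x$ there is a set $T_i$ on which the coordinates of $x$ are all nonnegative or all negative, and for this set $Q_i(x)\ge0$. By Lemma 4.1(a), (T) belongs to $\mathcal Q$ and $S(0)\ge(2^{s+2}-1)\delta$.

Suppose that ω is a splitting, and put $z=\sqrt\eta\,(\omega,0)$. Then $Q_i(jz)=-j^2\eta$ for all $i$. By Lemma 4.1(b) and (19), (T) belongs to $\mathcal Q$ and $S(0)\le2^s\delta$.

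The two bounds differ by more than $2\delta$. So computing $S(0)$ to within δ decides the set splitting problem in polynomial time. □

Together, (18) and Theorem 4.2 show that, unless P = NP, $\frac s{2p}-1$ is the least exponent of $1/\delta$ that a polynomial-time smoothing with polynomial constants can attain on $\mathcal Q$. For the square-root penalty it is $s-1$.

We end with three remarks on scope. The lower bounds are worst-case statements about functions of the original variables, and they do not cover reformulations with extra variables. For $s\ge3$ we obtain the exact order with $H$ and the preservation of stationary points with $W$; we have not obtained both with one function. Finally, each value of $W$ requires a concave maximization in $m$ variables, and we have not tested numerically when the better conditioning repays this cost.
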